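# A Short Proof of Error-Zonotope Stability in Tube-Based Data-Driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the stability result of Russo and Proutiere for tube-based zonotopic data-driven predictive control. The result assumes a common quadratic Lyapunov function for the closed-loop matrices, zero initial error, and a nominal trajectory within the constraints. It states that the error sets, propagated by exact set products, stay in one invariant zonotope. We build this zonotope by rounding a random vector to the integer lattice and adding a cube that absorbs the rounding error. Invariance then follows from the triangle inequality. Two examples show that the statement fails if the quadratic assumption is weakened to exponential stability, or if the exact product is replaced by its usual zonotopic enclosure.

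## I. Introduction

Designing controllers directly from measured trajectories has become a central theme in control, largely through the fundamental lemma [1] and the predictive schemes built on it [2]. Noisy measurements leave many models plausible. One response is to enclose these models in a matrix zonotope [3] and to enforce the constraints for all of them [4].

Russo and Proutiere [5] combined this idea with tube-based model predictive control (MPC). Their central guarantee, [5, Lemma 5], says that a common quadratic Lyapunov function confines the tracking error to an invariant zonotope. Their argument quotes a stability theorem for linear difference inclusions, and concludes from exponential stability and compactness of the disturbance set. These two properties bound the error. They do not, however, imply that an invariant *zonotope* exists (Section V).

In this work we prove the full statement, under the same assumptions, by constructing the zonotope. The proof has two steps. First, every Euclidean ball in $\mathbb R^n$ lies in a zonotope that protrudes from it by at most $\sqrt n$, whatever the radius. Second, on a large ball the contraction outweighs both this excess and the disturbance. No stability theorem, support function, separation argument or limit is used. We finish with two examples that delimit the result.

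## II. Related Work

Invariant error sets are a basic ingredient of tube-based MPC [6]. For a single stable matrix and a zonotopic disturbance, an invariant zonotope can be obtained by inflating a finite Minkowski sum [7], or by optimizing the lengths of its generators [8]. The data-driven schemes in [9], [10] use this single-matrix setting, by moving the model mismatch into the disturbance. In contrast, [5] requires invariance under a whole family of matrices.

The closest work for such families is that of Wang and Angeli [11]. From a common quadratic Lyapunov function they obtain an invariant ellipsoid [11, Thm. 2]. They also obtain an invariant polytope, using a polytope placed between two ellipsoids [11, Rem. 2, Thm. 1]. Our second step is the same standard contraction estimate. Their sets need not be zonotopes.

We know of no complete proof of [5, Lemma 5] in the literature. One can be assembled from this estimate and the classical theorem that a ball is a *zonoid*, that is, a limit of zonotopes [12], [13]. The usual proof of that theorem writes the support function of the ball as an integral and approximates the measure by discrete ones. It then passes from convergence of support functions to set inclusions.

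Lemma 1 below replaces this chain, and we claim no novelty for the geometric fact that it expresses. Attaching a zonoid to a random vector and discretizing it are also known ideas [12], [14]. The simplification is to compare the two sets point by point, and to obtain the inner inclusion by adding one cube.

## III. Problem Statement and Preliminaries

We fix notation for sets, and then recall the setting of [5].

### A. Set Representations

**Definition 1** (Zonotope). A zonotope with center $c$ and generators $g_1,\dots,g_\gamma$ is the set
$$\Big\{c+\sum_{i=1}^{\gamma}\beta_i g_i:\ |\beta_i|\le 1\Big\}.$$
When $c$ and the $g_i$ are matrices, it is called a matrix zonotope.

Zonotopes are compact, and their linear images and Minkowski sums (written $+$) are zonotopes. For a set of matrices $\mathcal M$ and a set of vectors $S$, we use the exact product
$$\mathcal MS=\{Gx:\ G\in\mathcal M,\ x\in S\},$$
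as does the proof in [5]. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathcal B_r=\{x\in\mathbb R^n:\|x\|\le r\}$.

### B. Problem Statement

**Model.** The plant is $x_{t+1}=A_0x_t+B_0u_t+w_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $(A_0,B_0)$ unknown. The noise lies in a zonotope $\mathcal Z_w\ni 0$. A recorded trajectory provides
$$D=\begin{bmatrix}x_0&\cdots&x_{T-1}\\ u_0&\cdots&u_{T-1}\end{bmatrix},\qquad X_+=\begin{bmatrix}x_1&\cdots&x_T\end{bmatrix},$$
where $D$ has full row rank. The model set is the matrix zonotope
$$\mathcal M_{\mathcal D}=\{(X_+-W)D^\dagger:\ \text{every column of } W \text{ is in }\mathcal Z_w\}.$$
For a gain $K$ and a nominal model $[\bar A\ \ \bar B]\in\mathcal M_{\mathcal D}$, put
$$\mathcal M_{\mathcal D,K}=\mathcal M_{\mathcal D}\begin{bmatrix}I_n\\K\end{bmatrix},\qquad \mathcal M_\Delta=\mathcal M_{\mathcal D}-[\bar A\ \ \bar B].$$

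**Error sets.** As in [5], the nominal pairs $(\bar x_t,\bar u_t)$ range over a product of constraint zonotopes $\mathcal Z_x\times\mathcal Z_u$. The error $e_t=x_t-\bar x_t$ is tracked by the sets
$$\bar{\mathcal Z}_{e,0}=\{e_0\},\qquad \bar{\mathcal Z}_{e,t+1}=\mathcal M_{\mathcal D,K}\bar{\mathcal Z}_{e,t}+\mathcal M_\Delta\begin{bmatrix}\bar x_t\\ \bar u_t\end{bmatrix}+\mathcal Z_w. \tag{1}$$
The sum of the last two terms is contained in the compact set
$$V=\mathcal M_\Delta(\mathcal Z_x\times\mathcal Z_u)+\mathcal Z_w .$$
This inclusion is all that we use, so it does not matter whether the nominal pair in (1) carries the index $t$ or $t+1$. Both conventions appear in [5].

**Problem statement.** We seek one zonotope that contains all the sets (1) and is invariant under $e\mapsto Ge+v$, for every $G\in\mathcal M_{\mathcal D,K}$ and $v\in V$.

## IV. Method

We first fit a zonotope around a ball, and then choose the radius that makes it invariant.

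### A. A Zonotope Between Two Balls

**Lemma 1** (Rounding a ball). *For every $r>0$ there is a zonotope $\mathcal Z$ with $\mathcal B_r\subseteq\mathcal Z\subseteq\mathcal B_{r+\sqrt n}$.*

*Proof.* Let $\xi$ be uniform in a ball centered at the origin, whose radius is chosen so that $\mathbb E|\xi_1|=r$. Let $q$ be $\xi$ with each coordinate rounded to the nearest integer. With $\beta$ ranging over the measurable functions of $\xi$ with values in $[-1,1]$, define
$$S=\{\mathbb E[\beta\xi]\},\qquad S'=\{\mathbb E[\beta q]\}.$$

The set $S$ is preserved by orthogonal maps, because the law of $\xi$ is. It is also closed under multiplication by numbers in $[0,1]$. The largest first coordinate of a point of $S$ is $r$, attained at $\beta=\operatorname{sign}\xi_1$. Hence $S=\mathcal B_r$.

The vector $q$ takes finitely many values $k$, with probabilities $p_k$. In $\mathbb E[\beta q]=\sum_k\mathbb E[\beta\mathbf 1_{q=k}]\,k$, the coefficients range independently over $[-p_k,p_k]$. Hence $S'$ is the zonotope with center $0$ and generators $p_kk$.

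For each $\beta$, the difference $\mathbb E[\beta\xi]-\mathbb E[\beta q]$ lies in the cube $Q=[-\frac12,\frac12]^n$. Therefore the zonotope $\mathcal Z=S'+Q$ satisfies
$$\mathcal B_r\subseteq\mathcal Z\subseteq\mathcal B_r+Q+Q\subseteq\mathcal B_{r+\sqrt n}.\qquad\blacksquare$$

### B. Stability of the Error Sets

The only condition on the closed loop is Assumption 3 of [5].

**Assumption 1.** Some symmetric $P\succ0$ satisfies $G^\top PG\prec P$ for all $G\in\mathcal M_{\mathcal D,K}$.

**Theorem 1** (Stability of the error zonotope; Lemma 5 in [5]). *Let Assumption 1 hold, let $e_0=0$, and let $(\bar x_t,\bar u_t)\in\mathcal Z_x\times\mathcal Z_u$ for all $t$. There is a zonotope $\bar{\mathcal Z}\subset\mathbb R^n$ such that:*

*(i) $\bar{\mathcal Z}_{e,t}\subset\bar{\mathcal Z}$ for all $t\ge0$;*

*(ii) $Ge+v\in\bar{\mathcal Z}$ for all $e\in\bar{\mathcal Z}$, $G\in\mathcal M_{\mathcal D,K}$ and $v\in V$.*

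*Proof.* The change of coordinates $e\mapsto P^{1/2}e$ and its inverse preserve zonotopes, so we may take $P=I_n$. By compactness,
$$\lambda=\max_{G\in\mathcal M_{\mathcal D,K}}\|G\|<1,\qquad d=\max_{v\in V}\|v\|<\infty .$$
Let $\bar{\mathcal Z}$ be the zonotope of Lemma 1 for $r=(d+\sqrt n)/(1-\lambda)$. For $e,G,v$ as in (ii),
$$\|Ge+v\|\le\lambda(r+\sqrt n)+d<\lambda r+\sqrt n+d=r .$$
Since $\mathcal B_r\subseteq\bar{\mathcal Z}$, this proves (ii). Since $0\in\bar{\mathcal Z}$ and $\bar{\mathcal Z}_{e,t+1}\subseteq\mathcal M_{\mathcal D,K}\bar{\mathcal Z}_{e,t}+V$, claim (i) follows by induction. $\blacksquare$

**Scope.** Beyond Assumption 1, the proof uses only that the matrix family is compact and that $V$ is bounded. Any bounded nominal trajectory is covered by enlarging $V$, and any $e_0$ by increasing $r$.

## V. Examples

Two examples explain the hypotheses. Neither is needed for the proof above.

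In both, $K=0$, the nominal model and constraint sets are arbitrary, and $\delta_j$ is the $j$-th basis vector. The recorded noise happens to be zero and $D$ is invertible, so that
$$\mathcal M_{\mathcal D,K}=\Big\{A_0-WD^{-1}\begin{bmatrix}I_n\\0\end{bmatrix}:\ \text{every column of } W \text{ is in }\mathcal Z_w\Big\}. \tag{2}$$

**Exponential stability does not suffice.** Let $n=3$, $m=2$, $a=0.9$, and
$$A_0=a\,\delta_3\delta_1^\top,\qquad B_0=[\delta_3\ \ 10\delta_1],\qquad \mathcal Z_w=\{w:\ |w_1|+|w_2|\le a,\ w_3=0\}.$$
The noise set is the zonotope with generators $\frac a2(\delta_1\pm\delta_2)$. From $x_0=\delta_2$, the inputs $0,\delta_1,0,\delta_2,0$ produce the states $0,\delta_3,0,10\delta_1,9\delta_3$. By (2), $\mathcal M_{\mathcal D,K}$ consists of the matrices
$$G=\begin{bmatrix}a\delta_3+\tfrac1{10}w& w'& w''\end{bmatrix},\qquad w,w',w''\in\mathcal Z_w .$$
All of them satisfy $\|Gx\|_1\le0.99\|x\|_1$, so the difference inclusion is exponentially stable. Moreover, $V$ is compact and contains $\mathcal Z_w\ni0$.

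**Lemma 2** (No invariant zonotope). *For these data, no zonotope has property (ii).*

*Proof.* Suppose that $c+\mathcal Z$ does, where $\mathcal Z$ has center $0$ and generators $g_i$. As $V\supseteq\mathcal Z_w$, we have $\mathcal Z\ne\{0\}$. Taking differences of points in (ii) gives $G\mathcal Z\subseteq\mathcal Z$ for every $G\in\mathcal M_{\mathcal D,K}$. Let $z\in\mathcal Z$ have the largest $\ell_1$ norm, $\rho>0$.

We apply three matrices with $w=0$.

1. Choosing $w',w''\in\{\pm a\delta_2\}$ with suitable signs sends $z$ to $a(0,|z_2|+|z_3|,z_1)$.
2. For $j=1$ or $j=2$, choosing $w',w''\in\{\pm a\delta_j\}$ sends this point to $a^2\rho\,\delta_j$.
3. One more step sends $a^2\rho\,\delta_1$ to $a^3\rho\,\delta_3$.

All these points are in $\mathcal Z$, so
$$\sum_i\|g_i\|_1=\sum_{j=1}^3\max_{y\in\mathcal Z}y_j\ge(2a^2+a^3)\rho>2\rho .$$

Now let $s$ be uniform on $\{\pm1\}^3$ and $\mu=\operatorname{sign}(s_1+s_2+s_3)$. Then $\mathbb E[\mu s_j]=\frac12$. For a vector $g$ with nonnegative entries, it follows that $\mathbb E|s^\top g|\ge\mathbb E[\mu\,s^\top g]=\frac12\|g\|_1$. By symmetry of $s$, the bound $\mathbb E|s^\top g|\ge\frac12\|g\|_1$ holds for every $g$. Thus
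$$\tfrac12\sum_i\|g_i\|_1\le\mathbb E\sum_i|s^\top g_i|=\mathbb E\max_{y\in\mathcal Z}s^\top y\le\rho,$$
a contradiction. $\blacksquare$

The obstruction behind this example is the classical fact that the octahedron is not a zonoid; see [12], [15]. The example also admits the strict Lyapunov function
$$\|x\|_1^2+0.01\|x\|^2=\max_{s\in\{\pm1\}^3}x^\top(ss^\top+0.01I_3)x .$$
A maximum of positive definite quadratic forms therefore cannot replace the single form in Assumption 1. This restricts the relaxation to multiple Lyapunov functions suggested in [5].

**The product must be exact.** Implementations commonly enclose the product of a matrix zonotope and a zonotope in a larger zonotope [16]. Its generators include $Hg$ for every generator $H$ of the first factor and every generator $g$ of the second.

Let $n=2$, $m=1$, $A_0=0$, $B_0=\delta_2$, and let $\mathcal Z_w$ have center $0$ and generators $h_\pm=0.3(\delta_1\pm\delta_2)$. From $x_0=\delta_1$, apply the inputs $0,1,0$. By (2), $\mathcal M_{\mathcal D,K}$ has center $0$ and the four generators $h_\pm\delta_j^\top$, $j=1,2$. Its members have columns of length at most $0.6$, hence norm at most $0.6\sqrt2<1$. So Assumption 1 holds with $P=I_2$.

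Run (1) with the enclosure, and let $L_t$ be the sum of the $\ell_1$ norms of the generators at time $t$. Each generator $g$ gives rise to four generators $(\delta_j^\top g)h_\pm$, of total $\ell_1$ norm $1.2\|g\|_1$. The noise adds $1.2$, so
$$L_{t+1}\ge1.2L_t+1.2 .$$
As $L_t$ is the sum of the half-widths of the bounding box, the enclosures grow without bound.

## VI. Conclusion

We proved the error-zonotope stability result of [5] from one rounding argument and one contraction estimate. The result concerns exact set products under a common quadratic Lyapunov function, and the examples show that it fails for the usual enclosure and under exponential stability alone. It is an existence statement: we did not try to keep the number of generators small, and the zonotope need not fit within the constraints. Finding economical invariant zonotopes, and enclosures that inherit the stability of (1), are natural next steps.
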